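# Gaussian null limits for Multimarginal Optimal Transport with many samples from a continuous measure

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Multimarginal Optimal Transport (MOT) statistic of $k$ independent samples of size $n$, all drawn from one smooth positive density on the flat torus of dimension $d\ge2$. We prove that, centered at its mean, it is asymptotically Gaussian whenever $n$ and $k$ both tend to infinity, at any relative rate and in every such dimension. Its variance then has order $v_n/k$, where $v_n$ has order $n^{-2}$ for $d\le3$, $n^{-2}\log n$ for $d=4$, and $n^{-1-4/d}$ for $d\ge5$. The upper bound on the variance holds for all $n,k\geq2$. For $d\ge3$ we also show that, in the same limit, the barycenter of the samples lies within $o(n^{-1/d})$ of the common density, which is closer than any $n$-point measure.

## 1. Introduction

The $k$-sample problem asks whether $k$ groups of observations share one distribution:
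$$H_0:\ \mu_1=\cdots=\mu_k,\qquad H_a:\ \mu_i\ne\mu_j\ \text{ for some } i,j .$$
Kravtsova [14] proposed rejecting $H_0$ when the MOT value of the empirical measures is large. She derived its limit laws for fixed $k$ and finitely supported measures, and left two directions open. One is a non-degenerate null law for continuous measures. The other is a growing number of samples, a regime studied for kernel statistics in [13]. This paper obtains the null law in both settings at once, on the flat torus.

**Organization of the paper:** The rest of the Introduction defines the statistic (Sec. 1.1), reviews earlier work (Sec. 1.2) and lists our contributions (Sec. 1.3). Section 2 states the results and derives the limit law. Section 3 analyzes the barycenter at the scale of the spacing between observations. Section 4 discusses limitations. Appendix A contains the remaining proofs.

### 1.1. MOT for k-sample inference

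Write $\operatorname{avg}_i=\frac1k\sum_{i=1}^k$ and $\mathbb T=\mathbb R^d/\mathbb Z^d$. The MOT value with cost $\min_y\operatorname{avg}_i\operatorname{dist}^2(x_i,y)$ equals the value of the barycenter problem (see [1]):
$$MOT(\mu_1,\dots,\mu_k)=\min_\nu\ \operatorname{avg}_i W_2^2(\mu_i,\nu).$$

Throughout, $d\ge2$ and $\rho$ is a smooth positive probability density on $\mathbb T$. The observations $X_{ia}$, $i\le k$, $a\le n$, are independent with law $\rho$. Let $\hat\mu_i$ be the empirical measure of sample $i$, let $\bar\mu=\operatorname{avg}_i\hat\mu_i$, and put
$$F=MOT(\hat\mu_1,\dots,\hat\mu_k),\qquad W_i=W_2^2(\hat\mu_i,\rho),\qquad S=\operatorname{avg}_iW_i .$$

### 1.2. Existing results on weak limits

Non-degenerate null laws are known on finite spaces [18, 14] and on the line [6]. For continuous measures in higher dimension, the $\sqrt n$-limits of [7, 12] degenerate under the null. Finding the correct fluctuations was posed as an open problem in [8, Section 7].

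For one sample and the uniform density on $\mathbb T$, this problem was recently solved. Feng and Mordant [10] treated $d=2,3,4$ by Fourier and Hoeffding analysis. Feng [9] treated $d\ge5$ using a random walk on the optimal cells. These are the closest earlier results, and the orders $v_n$ below agree with theirs.

The statistic $F$ poses a further difficulty. Each sample is transported to a discrete barycenter that depends on all the samples, and there is no corresponding random walk. Known quantitative stability results for barycenters [5] require absolutely continuous marginals.

### 1.3. Summary of contributions

*Null distribution.* We bound $\operatorname{Var}F$ for all $n,k\ge2$. When $n,k\to\infty$, we show that the bound is sharp and that $F$ is asymptotically Gaussian (Theorem 2.1).

*Behavior of the barycenter.* For $d\ge3$ and $n,k\to\infty$, the barycenter converges to $\rho$ below the scale $n^{-1/d}$ (Theorem 2.2). This is the key to $d\ge5$, where that scale contributes to the variance at leading order.

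*Tools.* Proposition 2.3 is an $L^p$ estimate for MOT plans whose constant is independent of $k$. Its proof adapts harmonic approximation [11] and the good-$\lambda$ method [4]. Proposition 2.4 is a Poincaré-type inequality. It follows the linearization viewpoint of [3] and, like [10], combines Fourier modes with the Hoeffding decomposition.

## 2. Null distribution of MOT for continuous measures

### 2.1. Notation and preliminary definitions

Constants in $\lesssim$ depend only on $d$, $\rho$ and any moment exponent involved. The symbol $o(1)$ refers to an arbitrary sequence with $n,k\to\infty$. The Hardy–Littlewood maximal operator is $\mathcal M$. We fix a smooth radial probability density $\chi$ supported in the unit ball, with rescalings $\chi_r$.

Functions and transport plans are lifted periodically to $\mathbb R^d$, and global integrals are taken over one period. Optimal plans are lifted so that Euclidean lengths equal torus distances. Random optimizers are chosen measurably.

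A *barycentric plan* $\Pi$ is a law of $(y,x_1,\dots,x_k)$ in which $y$ follows a barycenter $\nu$ and each $(x_i,y)$ is an optimal coupling of $\mu_i$ and $\nu$. Optimality in $y$ gives $y=\operatorname{avg}_ix_i$.

Set $\varepsilon=(\log n/n)^{1/2}$ for $d=2$ and $\varepsilon=n^{-1/d}$ for $d\ge3$. Define
$$v_n=n^{-2}\sum_{m\in\mathbb Z^d,\ 0<|m|\le1/\varepsilon}|m|^{-4}\ \asymp\ \begin{cases}n^{-2},&d\le3,\\ n^{-2}\log n,&d=4,\\ n^{-1-4/d},&d\ge5.\end{cases}$$
Thus $\varepsilon^4/n\lesssim v_n$ in every dimension, and $\varepsilon^4/n=o(v_n)$ for $d\le4$.

By Moser's theorem [16], a smooth diffeomorphism $\Psi$ isotopic to the identity pushes Lebesgue measure to $\rho$. The classical matching bounds for the uniform law [2, 15], transported by $\Psi$, give
$$\mathbb E\,W_p^p(\hat\mu_i,\rho)\lesssim\varepsilon^p\qquad(1\le p<\infty).\tag{1}$$

The functions $e_m=\exp(2\pi\mathrm i\,m\cdot\Psi^{-1})$ form an orthonormal basis of $L^2(\rho)$. For a linear functional $\Xi$ on smooth functions, let
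$$\|\Xi\|_*^2=\sum_{0<|m|\le1/\varepsilon}|m|^{-4}|\Xi(e_m)|^2 .$$
Direct computation gives
$$\mathbb E\|\hat\mu_i-\rho\|_*^2=nv_n,\qquad \kappa:=\sup_x\sum_{0<|m|\le1/\varepsilon}|m|^{-4}|\nabla e_m(x)|^2\lesssim n\varepsilon^2.\tag{2}$$

For a Lipschitz function $H$ of the data, define
$$\mathcal A_iH(f)=\sum_a\nabla f(X_{ia})\cdot\nabla_{ia}H,\qquad \mathcal E_i(H)=\mathbb E\sum_a|\nabla_{ia}H|^2 .$$
We write $H^{(p)}$ for the Hoeffding component of $H$ of order $p$.

### 2.2. Asymptotic distribution under $H_0$

**Theorem 2.1 (Null law of MOT).** *Let $d\ge2$ and let $\rho$ be smooth and positive on $\mathbb T$.*

*(a) For all $n,k\ge2$, $\operatorname{Var}F\lesssim v_n/k$.*

*(b) Let $n,k\to\infty$ at any relative rate, and let $\Lambda=(F-S)^{(1)}$, a sum of functions of single observations. Then*
$$\operatorname{Var}(F-S-\Lambda)=o(v_n/k),\qquad \operatorname{Var}F\asymp v_n/k .$$

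*(c) In the same limit,*
$$\frac{F-\mathbb EF}{\sqrt{\operatorname{Var}F}}\xrightarrow{\text{in law}}N(0,1).$$

For uniform $\rho$, translation invariance gives $\Lambda=0$, so $\operatorname{Var}F\sim\operatorname{Var}(W_1)/k$. For $d\le4$ the constants in [10] then make the variance explicit. For example, it is asymptotic to $\log n/(16\pi^2kn^2)$ when $d=4$.

**Theorem 2.2 (Barycenter at the microscopic scale).** *Let $d\ge3$, let $\nu$ be any barycenter of $\hat\mu_1,\dots,\hat\mu_k$, and let $n,k\to\infty$. Then*
$$\mathbb E\,W_2^2(\nu,\rho)=o(n^{-2/d}),\qquad 0\le\mathbb E(S-F)=o(n^{-2/d}).$$

The next three results are proved in Appendix A.

**Proposition 2.3 (Displacement bound).** *There is $p_0=p_0(d)$ with the following property. For $p\ge p_0$, any $k\ge2$, any probability measures $\mu_1,\dots,\mu_k$ on $\mathbb T$ and any barycentric plan $\Pi$,*
$$\operatorname{avg}_i\int|x_i-y|^p\,d\Pi\lesssim\operatorname{avg}_iW_p^p(\mu_i,\rho).$$

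**Proposition 2.4 (Variance inequality).** *If $H$ is Lipschitz and symmetric within each sample, then*
$$\operatorname{Var}H\lesssim\sum_i\Big[\frac1n\,\mathbb E\|\mathcal A_iH\|_*^2+\varepsilon^2\mathcal E_i(H)\Big].\tag{3}$$
*For any deterministic functional $\Xi$, the same bound holds for $\operatorname{Var}(H-H^{(1)})$ with $\mathcal A_iH-\Xi$ in place of $\mathcal A_iH$.*

**Lemma 2.5 (Lower bound).** *For large $n$, $\operatorname{Var}W_1^{(2)}\gtrsim v_n$.*

### 2.3. Proof of Theorem 2.1

**Step 1 (Moments).** Let $\Pi$ be a barycentric plan for the samples. Glue to it a $W_2$-optimal coupling $(y,z)$ of $\nu$ and $\rho$. Let $T_i$ be the optimal map from $\rho$ to $\hat\mu_i$, and set
$$\omega_i=1+\big(|x_i-y|+|y-z|+|T_iz-z|\big)/\varepsilon .$$
Apply Proposition 2.3 and (1) to the $k$ samples. The triangle inequality then gives $\mathbb EW_p^p(\nu,\rho)\lesssim\varepsilon^p$. Apply the proposition again, with two marginals, to $(\nu,\rho)$ and to $(\hat\mu_i,\rho)$. This yields
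$$\operatorname{avg}_i\mathbb E\int\omega_i^p\,d\Pi\lesssim1\qquad\text{for every }p<\infty.\tag{4}$$

**Step 2 (Derivatives).** Moving an observation while keeping the plan gives a smooth upper bound that touches the optimal value. Hence, almost surely,
$$\nabla_{ia}F=\frac2k\int_{x_i=X_{ia}}(x_i-y)\,d\Pi,\qquad\nabla_{ia}S=\frac2k\int_{T_iz=X_{ia}}(T_iz-z)\,d\Pi.\tag{5}$$
In particular $\sum_i[\mathcal E_i(F)+\mathcal E_i(S)]\lesssim\varepsilon^2/(nk)$.

Let $r_f(x,y)=f(y)-f(x)-\nabla f(x)\cdot(y-x)$. Define functionals $R_i,R_i',Q_i,Q_i'$ of $f$ as the $\Pi$-integrals of $r_f(x_i,y)$, $r_f(y,x_i)$, $r_f(T_iz,z)$ and $r_f(z,T_iz)$, respectively. Since $y=\operatorname{avg}_lx_l$, we have $\bar\mu-\nu=\operatorname{avg}_lR'_l$. Therefore
$$\frac k2\mathcal A_iF=\hat\mu_i-\bar\mu+R_i+\operatorname{avg}_lR_l',\qquad\frac k2\mathcal A_iS=\hat\mu_i-\rho+Q_i.\tag{6}$$

A trigonometric polynomial $g$ of degree at most $1/\varepsilon$ is reproduced by a convolution kernel bounded by $C\varepsilon^{-d}(1+|x|/\varepsilon)^{-2d}$. Jensen's inequality then gives Peetre's bound
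$$|g(x)|\le g^\sharp(z)(1+|x-z|/\varepsilon)^d,\qquad \|g^\sharp\|_2\lesssim\|g\|_2 .$$
Apply it to the first and second derivatives of $f\circ\Psi$, where $f=\sum_{0<|m|\le1/\varepsilon}f_me_m$ and $\sum|m|^4|f_m|^2\le1$. On the region spanned by $x_i,y,z,T_iz$, we get $|D^2f|\le\omega_i^d f^\sharp(z)$ with $\|f^\sharp\|_2\lesssim1$. Taylor's formula and Cauchy–Schwarz now give
$$\begin{aligned}\|R_i\|_*^2+\|R'_i\|_*^2+\|Q_i\|_*^2+\|Q'_i\|_*^2&\lesssim\varepsilon^4\int\omega_i^{2d+4}\,d\Pi,\\ \|R_i-Q_i\|_*^2+\|R_i'-Q_i'\|_*^2&\lesssim\varepsilon^2\int\omega_i^{2d+2}\big(|x_i-T_iz|+|y-z|\big)^2d\Pi.\end{aligned}\tag{7}$$
Inserting (2), (4), (6) and (7) into (3) proves (a).

**Step 3 (Decoupling).** By (6),
$$\frac k2\mathcal A_i(F-S)=(\rho-\bar\mu)+(R_i-Q_i)+\operatorname{avg}_l(R_l'-Q_l')+\operatorname{avg}_lQ_l'.\tag{8}$$
The first term has mean square norm $nv_n/k$. Proposition 2.4 thus gives
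$$\operatorname{Var}(F-S-\Lambda)\lesssim v_n/k^2+\varepsilon^4/(nk).$$
This suffices for $d\le4$.

For $d\ge5$ we use Theorem 2.2 and Lemma 3.1, whose proofs need only Steps 1 and 2. The plan $(x_i,z)$ couples $\hat\mu_i$ and $\rho$, and
$$\operatorname{avg}_i\int|x_i-z|^2d\Pi\le\big(\sqrt S+W_2(\nu,\rho)\big)^2 .$$
Its average excess cost therefore has expectation $o(\varepsilon^2)$. By Lemma 3.1(b,c),
$$\operatorname{avg}_i\mathbb E\int\big(|x_i-T_iz|+|y-z|\big)d\Pi=o(\varepsilon),\qquad\operatorname{avg}_i\mathbb E\,\Pi(x_i\ne T_iz)=o(1).$$

By (4), (7) and interpolation, the two middle terms of (8) have mean square norm $o(\varepsilon^4)$, on average over $i$. The $Q_l'$ are i.i.d., so the last term is within $O(\varepsilon^2/\sqrt k)$ of a deterministic functional in $L^2$. Also, (5) and Cauchy–Schwarz give
$$\sum_a|\nabla_{ia}(F-S)|^2\lesssim\frac1{nk^2}\int\Big(|y-z|^2+\varepsilon^2\omega_i^2\,\mathbf 1_{x_i\ne T_iz}\Big)d\Pi .$$
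Hence $\sum_i\mathcal E_i(F-S)=o(\varepsilon^2/(nk))$. The second form of Proposition 2.4 now gives $\operatorname{Var}(F-S-\Lambda)=o(v_n/k)$.

In every dimension, it follows that $F^{(2)}-S^{(2)}$ has variance $o(v_n/k)$. Lemma 2.5 gives $\operatorname{Var}S^{(2)}\gtrsim v_n/k$, which completes (b).

**Step 4 (Central limit theorem).** Let $Y_i=\mathbb E[F\mid\text{sample }i]-\mathbb EF$. These variables are i.i.d. Their sum is the orthogonal projection of $F-\mathbb EF$ onto sums of functions of single samples. Since $S+\Lambda$ is such a sum, (b) gives
$$\operatorname{Var}\Big(F-\sum_iY_i\Big)=o(v_n/k),\qquad\mathbb EY_1^2\asymp v_n/k^2 .$$

Put $\Gamma=n^{-1}\|\mathcal A_1F\|_*^2+\varepsilon^2\sum_a|\nabla_{1a}F|^2$. The functional $\hat\mu_1-\rho$ is a sum of independent centered Hilbert vectors of constant norm, so $\mathbb E\|\hat\mu_1-\rho\|_*^4\lesssim(nv_n)^2$. Together with (4)–(7) and symmetry among the samples, this gives $\mathbb E\Gamma^2\lesssim(v_n/k^2)^2$.

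Apply (3) to $Y_1^2$. The chain rule and Jensen's inequality give
$$\operatorname{Var}(Y_1^2)\lesssim\mathbb E[Y_1^2\Gamma]\le(\mathbb EY_1^4)^{1/2}(\mathbb E\Gamma^2)^{1/2}.$$
Thus $\mathbb EY_1^4\lesssim(v_n/k^2)^2$. Lyapunov's ratio is $O(1/k)$, and (c) follows. ∎

## 3. The barycenter at the microscopic scale

In this section $d\ge3$, so $\varepsilon^d=1/n$. We will show that $\nu$ gives nearly the correct mass to the optimal cells of most samples. We then show that these random cells are varied enough to determine $\nu$.

For one sample $X$, with empirical measure $\hat\mu$ and cost $W=W_2^2(\hat\mu,\rho)$, write the optimal map as $T=\nabla\psi$. Here $\psi(y)=|y|^2/2-\varphi(y)$ is convex and piecewise affine, and $\varphi$ is periodic. At ties, $T$ selects one of the active sample points. The *cells* $T^{-1}(X_a)$ have $\rho$-mass $1/n$.

The slack $s(x,y)=\psi(y)+\psi^*(x)-x\cdot y$ is nonnegative. For any lifted plan $\gamma$ between $\hat\mu$ and a measure $\nu'$,
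$$2\int s\,d\gamma=\int|x-y|^2d\gamma-W-2\int\varphi\,d(\nu'-\rho).\tag{9}$$
We also use Morrey's inequality for Lipschitz $g$:
$$|g(y)-g(z)|\lesssim|y-z|\,g^\dagger(z),\qquad g^\dagger=(\mathcal M|\nabla g|^{d+1})^{1/(d+1)}.\tag{10}$$
Here $\|g^\dagger\|_p\lesssim\|\nabla g\|_p$ for $p>d+1$.

### 3.1. Stability and approximate translation invariance

Let $\Delta_t\psi(y)$ be the sum, over coordinate directions, of the symmetric second differences of $\psi$ at $y$ with step $2dt$. The following lemma is of a familiar type; compare [19].

**Lemma 3.1.**

*(a) If $|y'-y|\le t$, then $|x-Ty'|\lesssim\big(s(x,y)+\Delta_t\psi(y)\big)/t$.*

*(b) If $\gamma$ couples $\hat\mu$ and $\rho$ with cost $W+b$, then $\int|x-Ty|\,d\gamma\lesssim\sqrt b$.*

*(c) If $x\sim\hat\mu$ is coupled with a sample point $x'$ and $\mathbb E\int|x-x'|\le b\varepsilon$, then the expected mass of $\{x\ne x'\}$ is $\lesssim\sqrt b$.*

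*Proof.* The function $B(v)=\psi(y+v)-\psi(y)-Ty\cdot v$ is convex and nonnegative. By convexity it is at most $\Delta_t\psi(y)$ for $|v|\le2t$. Hence $|Ty'-Ty|\le\Delta_t\psi(y)/t$. Moreover, $s(x,y+v)\ge0$ gives $(x-Ty)\cdot v\le s(x,y)+B(v)$. These two bounds prove (a).

For (b), use (9) and $\int\Delta_t\psi\,d\rho\lesssim t^2$ with $t=\sqrt b$.

For (c), the expected fraction of sample points with a neighbor within $\sqrt b\,\varepsilon$ is $\lesssim b^{d/2}$. Markov's inequality handles the other points. ∎

The maps $\Theta_b=\Psi(\Psi^{-1}(\cdot)+b)$ preserve $\rho$ and satisfy $\|D\Theta_b-I\|_\infty\lesssim|b|$. Pushing the optimal plan for $X$ forward by $\Theta_b$ gives a plan for the sample $\Theta_bX$, which has the same law as $X$. The expected excess cost of this plan is $\lesssim|b|\varepsilon^2$. Lemma 3.1(b) therefore gives
$$\mathbb E\int\big|\Theta_bT^Xy-T^{\Theta_bX}\Theta_by\big|\,\rho(dy)\lesssim\sqrt{|b|}\,\varepsilon.\tag{11}$$

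**Lemma 3.2.** *The average potential $\bar\varphi=\operatorname{avg}_i\varphi_i$ satisfies $\mathbb E\|\nabla\bar\varphi\|_p^p=o(\varepsilon^p)$ for every $p<\infty$.*

*Proof.* Let $V_n(y)=\mathbb E\nabla\varphi(y)/\varepsilon=\mathbb E(y-Ty)/\varepsilon$. It is bounded in $L^2$. By (11), $\|V_n\circ\Theta_b-V_n\|_1\lesssim\sqrt{|b|}$. The Kolmogorov–Riesz theorem, applied to $V_n\circ\Psi$, shows that $(V_n)$ is precompact in $L^1$.

For smooth $f$, Taylor's formula and $\mathbb E\hat\mu=\rho$ give $\int\nabla f\cdot V_n\,d\rho=O_f(\varepsilon)$. Every limit of $V_n$ is thus a gradient $\nabla u$ with $\operatorname{div}(\rho\nabla u)=0$, so it vanishes. Hence $V_n\to0$ in $L^1$.

By independence, $\mathbb E\|\nabla\bar\varphi-\varepsilon V_n\|_2^2\lesssim\varepsilon^2/k$. Interpolating with the higher moments in (4) completes the proof. ∎

Pull the cells back by $\Psi$, so that each has Lebesgue measure $1/n$. Let $P_X$ be the orthogonal projection of $L^2(\mathbb T)$ onto functions constant on these cells. Its kernel is $n\mathbf 1\{\text{same cell}\}$. Let $A=\mathbb EP_X$ and $\bar P=\operatorname{avg}_iP_i$, where $P_i$ is the projection for sample $i$.

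Write $|||\cdot|||$ for the $L^1(\mathbb T^2)$ norm of a kernel, and $A_b$ for $A$ with both arguments translated by $b$. Then
$$\sup_{|b|\le1/\log n}|||A_b-A|||=o(1),\qquad\mathbb E|||\bar P-A|||=o(1).\tag{12}$$
For the first claim, (11) and Lemma 3.1(c) show that the two partitions agree outside a set of expected measure $o(1)$. For the second, pairs within distance $K\varepsilon$ contribute $\lesssim K^d/\sqrt k$ by independence. The other pairs contribute $\lesssim K^{-2}$ by (4).

Each difference $B$ in (12) is symmetric, and the rows of $|B|$ integrate to at most $2$. By Cauchy–Schwarz,
$$\|B\theta\|_1\lesssim|||B|||^{1/2}\|\theta\|_2,\qquad|\langle\theta,B\theta\rangle|\lesssim|||B|||^{1/2}\|\theta\|_4^2.\tag{13}$$

### 3.2. Random cells detect microscopic oscillations

**Lemma 3.3.** *For all $K\ge1$ and $\tau>0$ there is $C_{K,\tau}$ such that, for every smooth real $\theta$,*
$$\|\theta\|_2^2\le C_{K,\tau}\langle\theta,A\theta\rangle+C(\varepsilon/K)^2\|\nabla\theta\|_2^2+\big(C\sqrt\tau+o(1)\big)\|\theta\|_4^2 .$$
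*The term $o(1)$ is independent of $\theta$, and $C$ is independent of $K,\tau$.*

*Proof.* Tile $\mathbb T$ by equal cubes $D$ with centers $x_D$ and side between $L\varepsilon$ and $2L\varepsilon$. The constant $L=L(K,\tau)$ will be large.

**Step 1 (Thin cells).** We claim there is $c_L>0$ such that, for large $n$, all but a fraction $\tau$ of the cubes have the following property:

> For each $|m|\le K/\varepsilon$, with probability at least $c_L$, some sample point in $D$ has a cell $E$ with $n\left|\int_Ee_m\,d\rho\right|\ge\frac12$.

Call a sample *regular at $D$* if it has $N\asymp L^d$ points in $D$ and $\varphi^\dagger(z_0)\le L\varepsilon$ for some $z_0\in D$. By Chebyshev's inequality and (4), if $L$ is large, this has probability at least $1/2$ for all but a fraction $\tau$ of the cubes. Call those cubes *good*.

For a regular sample and a sample point $x\in D$, inequality (10) and $s(x,z_0)\ge0$ give
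$$s(x,y)\ge\tfrac14|x-y|^2-C(L\varepsilon)^2\qquad\text{for all }y.\tag{14}$$
In particular, the cell of $x$ lies within $CL\varepsilon$ of $x$.

Move the $N$ points to arbitrary new positions $x_1',\dots,x_N'$ in $D$. Let $\gamma'$ be the new optimal plan, and let $\tilde\gamma$ be obtained from it by moving these points back. Let $I$ be the part of the cost of $\tilde\gamma$ carried by these $N$ points.

The cost of $\gamma'$ is at most that of the old plan with the points moved, hence at most $W+C(L\varepsilon)^2N/n$. Moving the points back adds at most $CL\varepsilon\sqrt{IN/n}+C(L\varepsilon)^2N/n$. Now (9) and (14) give
$$I\lesssim(L\varepsilon)^2N/n .$$
So at least half of the $N$ new cells have $9/10$ of their mass in the ball $B$ of radius $C_1L\varepsilon$ around $x_D$, where $C_1$ is independent of $L$.

Let $e$ be a unit vector parallel to $\nabla(m\cdot\Psi^{-1})(x_D)$. Suppose each $x_a'$ lies within $\varepsilon/N^2$ of $x_D+a\varepsilon e/N$. Take $a<b$ and points $y_a,y_b\in B$ of the corresponding cells. Monotonicity of the optimal map gives
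$$(y_b-y_a)\cdot e\ge-CL\varepsilon/N .$$
The widths in direction $e$ of the cells intersected with $B$ therefore sum to at most $CL\varepsilon$. Hence some cell has $9/10$ of its mass in a part of $B$ of width $\lesssim L^{1-d}\varepsilon$. On that part, the phase of $e_m$ varies by at most $C(KL^{1-d}+KL^2\varepsilon)$. This is below $1/10$ for large $L$ and $n$, which gives the required inequality.

Finally, condition on the points outside $D$ and on which indices fall in $D$. For a good cube, with probability at least $1/2$ these data admit a regular completion. Given such data, the actual points lie in the prescribed small balls with probability bounded below in terms of $L$. This proves the claim.

**Step 2 (Localized Fourier analysis).** We work in the pulled-back coordinates. Let $w$ be a smooth bump at scale $1/\log n$, supported in the ball of that radius, with $\|w\|_2=1$. Put $v_D=\Psi^{-1}x_D$ and $\theta_D=\theta\,w(\cdot-v_D)$. By (12) and (13),
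$$\langle\theta,A\theta\rangle+o(1)\|\theta\|_4^2=\mathbb E\sum_{\text{cells }E}n\int\Big|w(b)\int_E\theta(v+b)\,dv\Big|^2db .$$

For a cell whose sample point lies in $D$, replace $w(b)$ by $w(v+b-v_D)$. By Hölder's inequality, the $L^2(db)$ error is at most
$$C(\log n)^C\|\theta\|_4\int_E\operatorname{dist}(v,v_D)\,dv .$$
After squaring, multiplying by $n$ and summing over cells, its expectation is $o(1)\|\theta\|_4^2$.

After the replacement, Plancherel's identity turns the $b$-integral into
$$\sum_m|\widehat{\theta_D}(m)|^2\Big|\int_Ee^{2\pi\mathrm im\cdot v}dv\Big|^2 .$$
Since $|D|\asymp L^d/n$, Step 1 gives
$$\sum_{D\text{ good}}|D|\sum_{|m|\le K/\varepsilon}|\widehat{\theta_D}(m)|^2\le C_{K,\tau}\langle\theta,A\theta\rangle+o(1)\|\theta\|_4^2 .$$

A Riemann sum shows that $\sum_D|D|\,w(\cdot-v_D)^2\asymp1$. Thus the sum over all cubes and all frequencies is $\asymp\|\theta\|_2^2$. Frequencies above $K/\varepsilon$ contribute at most $C(\varepsilon/K)^2\|\nabla\theta\|_2^2+o(1)\|\theta\|_2^2$. By Cauchy–Schwarz, the cubes that are not good contribute at most $C\sqrt\tau\,\|\theta\|_4^2$. ∎

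### 3.3. Proof of Theorem 2.2

Use the plan $\Pi$ of Section 2.3. By (9),
$$\operatorname{avg}_i\int s_i(x_i,y)\,d\Pi+\frac{S-F}2=\int\big(\bar\varphi(z)-\bar\varphi(y)\big)d\Pi .$$
Both terms on the left are nonnegative. By (4), (10) and Lemma 3.2, the right side has expectation $o(\varepsilon^2)$. This proves the claim about $S-F$.

The same three bounds give, for $t$ a fixed multiple of $\varepsilon$,
$$\mathbb E\int\operatorname{avg}_i\Delta_t\psi_i(y)\,d\Pi\lesssim t^2+o(\varepsilon^2).$$

Fix $0<\delta'<\delta<1$. Let $\tilde\nu$ be the image of $\nu$ under $\Psi^{-1}$, and put
$$\theta'=\tilde\nu*\chi_{\delta'\varepsilon}-1,\qquad\theta=\theta'*\chi_{\delta\varepsilon}.$$
For $g\ge0$, we have $(g*\chi_{\delta\varepsilon})(\Psi^{-1}y)\le C_\delta(1+|y-z|/\varepsilon)^d\mathcal Mg(\Psi^{-1}z)$. The same bound holds with $\varepsilon|\nabla\chi_{\delta\varepsilon}|$ as the kernel. Duality and (4) therefore give
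$$\mathbb E\|\theta'\|_4^4\le C_{\delta'},\qquad\mathbb E\|\theta\|_4^4+\varepsilon^2\,\mathbb E\|\nabla\theta\|_2^2\le C_\delta ,$$
where $C_\delta$ is independent of $\delta'$.

Let $y'=\Psi(\Psi^{-1}y+\delta'\varepsilon Z)$, where $Z\sim\chi$ is independent. Lemma 3.1(a), with $t=C\delta'\varepsilon$, bounds the average expected value of $|x_i-T_iy'|$ by $C\delta'\varepsilon+o(\varepsilon)$. The norm $\|P_i\theta'\|_1$ is at most twice the mass of $\{x_i\ne T_iy'\}$. So Lemma 3.1(c) gives
$$\mathbb E\|\bar P\theta'\|_1\lesssim\sqrt{\delta'}+o(1).$$

By (12) and (13), this bound passes first to $A\theta'$, and then, averaging over translations, to $A\theta$. Interpolation gives $\langle\theta,A\theta\rangle\le\|\theta\|_4^{4/3}\|A\theta\|_1^{2/3}$. Apply Lemma 3.3, and take $n,k\to\infty$, then $\delta'\to0$, then $K\to\infty$ and $\tau\to0$. For each fixed $\delta$ we obtain
$$\lim_{\delta'\to0}\ \limsup_{n,k\to\infty}\ \mathbb E\|\theta\|_2^2=0.\tag{15}$$

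The inequality $W_2(1+\theta,1)\le2\|\theta\|_{\dot H^{-1}}$ of [17] gives
$$W_2^2(\nu,\rho)\lesssim\delta^2\varepsilon^2+\sum_{0<|m|\le\delta/\varepsilon}\frac{|(\nu-\rho)(e_m)|^2}{|m|^2}+\frac{\varepsilon^2}{\delta^2}\|\theta\|_2^2 .$$
Write $\nu-\rho=(\bar\mu-\rho)-\operatorname{avg}_lR_l'$. By (4) and (7), the middle sum has expectation $\lesssim\varepsilon^2/k+\delta^2\varepsilon^2$. Now use (15) and let $\delta\to0$. ∎

## 4. Discussion and Conclusions

### 4.1. Summary of results

For smooth positive densities on the torus, the centered MOT statistic has a non-degenerate Gaussian null law in every dimension $d\ge2$ when $n,k\to\infty$. No relation between $n$ and $k$ is needed. Up to a linear statistic, its fluctuations are those of an average of $k$ independent one-sample costs.

### 4.2. Limitations and future directions

*Fixed $k$.* Here we prove only the variance upper bound. For $k\ge3$ and $d\ge5$, a limit law appears to require a uniqueness theorem for the infinite-volume problem.

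*Other sampling models.* We do not treat domains with boundary, vanishing densities or unequal sample sizes.

*Calibration and power.* The mean and variance of $F$ depend on $\rho$. The permutation test of [14] remains valid, but we do not derive its conditional limit law or its power.

## Appendix A. Proofs omitted in the main text

### A.1. Proof of Proposition 2.3

Put $\xi_i=x_i-y$. Multimarginal Kantorovich duality provides continuous periodic functions $g_i$ with $\operatorname{avg}_ig_i=0$ and the following property. For almost every tuple, the minimum
$$u_i(x)=\min_{y'}\{\tfrac12|x-y'|^2-g_i(y')\}$$
at $x=x_i$ is attained at $y'=y$. To obtain the $g_i$, take the $c$-transforms of optimal multimarginal potentials and subtract their average.

Glue to each $x_i$ a point $z_i\sim\rho$ by a $W_p$-optimal coupling, and put $h_i=|z_i-x_i|$. Let $\sigma_i(z)^2$ and $\bar h_i(z)^2$ be the conditional means of $(|\xi_i|+h_i)^2$ and $h_i^2$ given $z_i=z$. Let $\ell_i(x)$ be the largest $|x-y'|$ over minimizers $y'$. It bounds the slope of $u_i$ at $x$.

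**Step 1 (Long displacements are not isolated).** We first prove:

> (A) Suppose $\ell=\ell_i(x)$, or $\ell=|\xi_i|+h_i$ for a tuple with $x_i=x$. Then $\sigma_i\gtrsim\ell$ on a ball of radius $\gtrsim\ell$ inside $B_\ell(x)$.

Let $y'$ be a minimizer at $x$, and write $x-y'=31te$ with $|e|=1$. Suppose some tuple had $z_i\in B_t(x-3te)$ and $|\xi_i|+h_i\le t$. Monotonicity of minimizers would give
$$31t^2\le(x-y')\cdot(x-x_i)\le|x-x_i|^2+\xi_i\cdot(x-x_i)\le30t^2,$$
which is impossible. This covers the first case, and the second when $|\xi_i|\ge h_i$.

In the remaining case put $h=h_i$. Any tuple whose $i$-th point $z$ lies within $h/8$ of the midpoint of $[z_i,x_i]$ must have its own $h_i$ at least $h/8$. Otherwise, exchanging partners would lower the $W_p$ cost, since $(3/4)^p+(5/8)^p<1$. This proves (A).

For a small $\eta>0$, define the lower semicontinuous functions
$$G_i(z)=\sup_{r>0}\min\Big\{\Big(\frac1{|B_r|}\int_{B_r(z)}\sigma_i^2\Big)^{1/2},\ \eta r\Big\},$$
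$$N_i=G_i+\eta^{-1}(\mathcal M\bar h_i^2)^{1/2},\qquad\bar N=(\operatorname{avg}_lN_l^p)^{1/p}.$$
By (A), $|\xi_i|\lesssim G_i(z_i)/\eta$. So it suffices to bound $\operatorname{avg}_i\|G_i\|_p^p$, which is finite. Until the end of the proof, implicit constants are independent of $\eta$.

**Step 2 (Local approximation).** We prove the following, for some $\alpha=\alpha(d)>0$:

> (B) If $N_i(z_0)+\bar N(z_0)\le\lambda$ and $\lambda/\eta\le R\le\eta$, then $\int_{B_R(z_0)}(\sigma_i^2-C\lambda^2)_+\lesssim\eta^\alpha\lambda^2R^d$.

Rescale so that $z_0=0$ and $R=1$. Then $\lambda\le\eta$ and $|\nabla\rho|\lesssim\eta$. Put $t_l=1+N_l(0)/\lambda$, so that $t_i\le2$ and $\operatorname{avg}_lt_l^p\le2^p$.

Write $U\preceq V$ if $|U|\lesssim t_l^{C'}V$ with $C'=C'(d)$. We take $p_0\geq 3$ larger than all the exponents $C'$ that occur. Averaging over $l$ then turns $\preceq$ into $\lesssim$.

*Basic bounds.* For $r\ge t_l$, the definition of $G_l$ gives $\int_{B_r}\sigma_l^2\lesssim r^dt_l^2\lambda^2$. So each length $\ell$ in (A) satisfies $\ell^{d+2}\lesssim(\ell+|x|+t_l)^dt_l^2\eta^2$. For small $\eta$ this yields
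$$\ell\lesssim\eta^{2/(d+2)}(|x|+t_l).\tag{16}$$

Let $\Sigma_l$ be the set of tuples for which one of $y,x_l,z_l$ lies in $B_{10}$. On $\Sigma_l$ we have $|z_l|\lesssim t_l$, so
$$\Pi(\Sigma_l)\preceq1,\qquad\int_{\Sigma_l}|\xi_l|^2d\Pi\preceq\lambda^2,\qquad\int_{\Sigma_l}h_l^2\,d\Pi\preceq\eta^2\lambda^2.\tag{17}$$

Let $m_l=\mathcal M(\sigma_l\mathbf 1_{B_{Ct_l}})$, so that $\|m_l\|_2\preceq\lambda$. Take $x\in B_{10}$ and any $x'$. By (A) and (16), at each point of $[x,x']$ either $\ell_l\le|x'-x|$ or $\ell_l\lesssim m_l(x)$. Hence
$$|u_l(x')-u_l(x)|\lesssim|x'-x|\big(|x'-x|+m_l(x)\big).\tag{18}$$
In particular, $\|\nabla u_l\|_{L^2(B_{10})}\preceq\lambda$.

*Weak equations.* For vector fields $V$ and functions $f$ supported in $B_9$, we claim
$$\int V(y)\cdot\xi_l\,d\Pi-\rho(0)\int V\cdot\nabla u_l\preceq\sqrt\eta\,\lambda\|V\|_{C^1},\qquad\int\nabla f(y)\cdot\xi_l\,d\Pi\preceq\eta\lambda\|f\|_{C^2}.\tag{19}$$

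For the first bound, (17) lets us replace $V(y)$ by $V(z_l)$. It suffices to take $V=\zeta e$, with $\zeta\ge0$ Lipschitz and $e$ a unit vector. For $t=\sqrt\eta\,\lambda$, the definition of $u_l$ gives
$$\xi_l\cdot e\ge\frac{u_l(x_l+te)-u_l(x_l)}t-\frac t2 .$$
By (17) and (18), replacing $x_l$ by $z_l$ changes the integral by $\preceq\eta\lambda^2/t$. The integrated difference quotient then equals $\rho(0)\int\zeta\,\partial_eu_l$ up to an error $\preceq(t+\eta)\lambda$. Replacing $e$ by $-e$ gives the reverse inequality.

For the second bound, Taylor's formula and (17) show that the integral equals $\int f\,d(\rho-\nu)$ up to an error $\preceq\eta\lambda\|f\|_{C^2}$. Averaging over $l$ and using $\operatorname{avg}_l\xi_l=0$ bounds $\int f\,d(\rho-\nu)$ by the same order. This proves (19).

*Smooth approximation.* Let $\Phi_l=u_l*\chi$, $a_l=\nabla\Phi_l$ and $\tilde u_l=u_l-\Phi_l$. On $B_7$,
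$$\|a_l\|_{C^1}\preceq\lambda,\qquad|\operatorname{avg}_la_l|\lesssim\sqrt\eta\,\lambda,\qquad\|\tilde u_l\|_2\preceq\eta^{\gamma}\lambda,\quad\text{where }\gamma=\tfrac1{2d+2}.\tag{20}$$
The first bound follows from (18), and the second from (19). For the third, note that $\|u_l-u_l*\chi_r\|_2\preceq r\lambda$. By radial symmetry, $\chi_r-\chi=\Delta Z_r$ for some $Z_r$ supported in $B_1$ with $\|Z_r\|_{C^2}\lesssim r^{-d}$. So (19) gives $u_l*(\chi_r-\chi)\preceq r^{-d}\sqrt\eta\,\lambda$. Take $r=\eta^\gamma$.

*Energy comparison.* Call $l$ *tame* if $t_l\le\eta^{-c}$. Here $c=c(d)>0$ is so small that, for tame $l$, both $\|a_l\|_{C^1}$ and the lengths on $\Sigma_l$ tend to zero with $\eta$.

Fix an index $j$ with $t_j\lesssim1$, and write $z=z_j$. Let $\zeta\ge0$ be a fixed smooth cutoff supported in $B_5$, and let $b$ be $a_l$ or $a_l-a_j$. With $a_l$ and $b$ evaluated at $z$, set
$$J_l=u_l(x_l)-u_l(z+b)-a_l\cdot(x_l-z-b).$$
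With $\alpha=\min(c,\gamma)$, we claim
$$\int\zeta(z)J_l\,d\Pi\preceq\eta^\alpha\lambda^2.\tag{21}$$

If $l$ is not tame, (17) and (18) bound the integral by $\preceq\lambda^2$. This suffices because $t_l\eta^c\ge1$.

If $l$ is tame, all relevant points lie in $B_7$. The part of $J_l$ coming from $\Phi_l$ is a Taylor remainder and contributes $\preceq\lambda^3$. What remains is $\tilde u_l(x_l)-\tilde u_l(z+b)$. We compare the integral of each term with $\int\zeta\tilde u_l\,d\rho$:

- Replacing $\tilde u_l(x_l)$ by $\tilde u_l(z_l)$ costs $\preceq\eta\lambda^2$, by (17) and (18).
- Replacing $\zeta(z)$ by $\zeta(z_l)$ then costs $\preceq\lambda\|\tilde u_l\|_2$.
- The change of variables $z\mapsto z+b(z)$ costs $\preceq\lambda\|\tilde u_l\|_2$.

Together with (20), these prove (21).

We apply (21) twice. First take $j=i$, $b=a_l$, and $\zeta=1$ on $B_4$. Since $\operatorname{avg}_lg_l=0$,
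$$\operatorname{avg}_lu_l(x_l)=\tfrac12\operatorname{avg}_l|\xi_l|^2,\qquad\operatorname{avg}_lu_l(z+a_l)\le\tfrac12\operatorname{avg}_l|a_l|^2 .$$
Therefore
$$\operatorname{avg}_lJ_l\ge\tfrac12\operatorname{avg}_l|\xi_l-a_l|^2-(\operatorname{avg}_la_l)\cdot(y-z).$$
By (20), (21) and Markov's inequality over the indices, some $j$ with $t_j\lesssim1$ satisfies
$$\int_{z_i\in B_4}|\xi_j-a_j(z_i)|^2d\Pi\lesssim\eta^\alpha\lambda^2 .$$

Now use this $j$, with $l=i$, $b=a_i-a_j$, and $\zeta$ equal to $1$ on $B_2$ and supported in $B_3$. Put $e=(z_j-x_j)+(\xi_j-a_j(z_j))$. By the last display and (17), $\int\zeta|e|^2d\Pi\lesssim\eta^\alpha\lambda^2$.

Since $z+b-y=a_i+e$, testing the definition of $u_i(z+b)$ with $y$ gives
$$J_i\ge\tfrac12|\xi_i-a_i|^2-\tfrac12|e|^2 .$$
Hence $\int_{z_i\in B_1}|\xi_i-a_i(z_j)|^2d\Pi\lesssim\eta^\alpha\lambda^2$. As $|a_i|\lesssim\lambda$, this and (17) prove (B).

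**Step 3 (Good-$\lambda$ inequality).** Let $O=\{N_i+\bar N>\lambda\}\subset\mathbb T$. We claim that, for a large constant $C_0$ independent of $\eta$,
$$|\{G_i>C_0\lambda\}|\lesssim\eta^\alpha|O|\qquad\text{whenever }\lambda\ge C_\eta\|\sigma_i\|_2.\tag{22}$$

If $|O|\ge|B_{\eta/6}|$, this follows from the weak $(1,1)$ maximal inequality for $\sigma_i^2$.

Otherwise $R(z):=\operatorname{dist}(z,O^c)\le\eta/6$ everywhere. Suppose $G_i(z)>C_0\lambda$, with witnessing radius $r$. If $r\ge R(z)$, the ball of radius $2r$ about a nearest point of $O^c$ would give $G_i>\lambda$ at that point. This is impossible, so $\lambda/\eta<r<R(z)$.

Vitali's lemma selects disjoint balls $B_{R_j}\subset O$ among the balls $B_{R(z)}(z)$. Every witnessing ball then lies in a ball of radius $6R_j$ centered in $O^c$. On each such ball, (B) and the weak $(1,1)$ inequality bound the measure of the relevant points $z$ by $C\eta^\alpha R_j^d$. Summing over $j$ proves (22).

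Integrate (22) against $\lambda^{p-1}d\lambda$ and average over $i$:
$$\operatorname{avg}_i\|G_i\|_p^p\lesssim\eta^\alpha\operatorname{avg}_i\|G_i\|_p^p+C_{\eta}\operatorname{avg}_i\big(\|\bar h_i\|_p^p+\|\sigma_i\|_2^p\big).$$
Choose $\eta$ small enough to absorb the first term. We have $\|\bar h_i\|_p\lesssim W_p(\mu_i,\rho)$ and $\|\sigma_i\|_2\lesssim W_p(\mu_i,\rho)+W_2(\nu,\rho)$. Finally, minimality of $\nu$ gives $W_2^2(\nu,\rho)\le4\operatorname{avg}_lW_2^2(\mu_l,\rho)$. ∎

### A.2. Proof of Proposition 2.4

**One observation.** For Lipschitz $g$, let $\Xi_g(f)=\int\nabla f\cdot\nabla g\,d\rho$. Solve $-\operatorname{div}(\rho\nabla f)=\rho\,(g-\int g\,d\rho)$. Then $\operatorname{Var}_\rho g=\Xi_g(f)$ and $\|f\|_{H^2}^2\lesssim\operatorname{Var}_\rho g$. Truncating $f$ at frequency $1/\varepsilon$ changes $\nabla f$ by $\lesssim\varepsilon\|f\|_{H^2}$ in $L^2$. Thus
$$\operatorname{Var}_\rho g\lesssim\|\Xi_g\|_*^2+\varepsilon^2\int|\nabla g|^2d\rho.\tag{23}$$

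**One sample.** By the Efron–Stein inequality across samples, it suffices to prove (3) for one sample, and we drop the index $i$.

Let $H_p$ be the symmetric degenerate kernel of $H^{(p)}$. Orthogonality gives
$$\mathcal E(H)=\sum_p\mathcal E(H^{(p)}),\qquad\mathcal E(H^{(p)})=p\binom np\mathbb E|\nabla_1H_p|^2 .$$

Write $\mathbb E_a$ for integration in the $a$-th variable. The function $\nabla f(X_a)\cdot\nabla_aH_p$ is degenerate in every other variable. Splitting it by $\mathbb E_a$ and $I-\mathbb E_a$ shows that $(\mathcal AH)^{(p)}$ has kernel $(n-p)\beta_p+\gamma_p$, where
$$\beta_p=\Xi_{H_{p+1}(\cdot,\,X_1,\dots,X_p)},\qquad\gamma_p(f)=\sum_{a\le p}(I-\mathbb E_a)\big[\nabla f(X_a)\cdot\nabla_aH_p\big].$$
By the definition of $\kappa$,
$$\binom np\mathbb E\|\gamma_p\|_*^2\le p\kappa\,\mathcal E(H^{(p)}).\tag{24}$$

Apply (23) to the first variable of $H_{p+1}$, and multiply by $\binom n{p+1}$. This gives
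$$\operatorname{Var}H^{(p+1)}\lesssim\frac{\mathbb E\|(\mathcal AH)^{(p)}\|_*^2+p\kappa\,\mathcal E(H^{(p)})}{(n-p)(p+1)}+\varepsilon^2\mathcal E(H^{(p+1)}).$$
Sum over $0\le p\le n/2$ and use $\kappa\lesssim n\varepsilon^2$. For orders $q>n/2$, the ordinary Poincaré inequality gives
$$\operatorname{Var}H^{(q)}\lesssim\mathcal E(H^{(q)})/q\lesssim\varepsilon^2\mathcal E(H^{(q)}).$$
This proves (3).

**The second form.** Apply (3) to $H-H^{(1)}$. We have $\mathbb E\mathcal A_iH^{(1)}=\mathbb E\mathcal A_iH$. By independence, the variance of $\mathcal A_iH^{(1)}$ in $\|\cdot\|_*$ is at most $\kappa\,\mathcal E_i(H)$. Finally, the mean of $\mathcal A_iH$ is its best deterministic approximation in mean square. ∎

### A.3. Proof of Lemma 2.5

Write $W=W_1$, and let $H_2$ be its second Hoeffding kernel.

**Case $d\le4$.** By (6), $\mathcal AW=2(\hat\mu_1-\rho+Q_1)$. So (2) and (7) give
$$\mathbb E\|(\mathcal AW)^{(1)}\|_*^2\gtrsim nv_n-C\varepsilon^4 .$$
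By (24), $n\,\mathbb E\|\gamma_1\|_*^2\lesssim\varepsilon^4$. Integration by parts gives $\|\Xi_g\|_*\lesssim\|g\|_2$, so $\mathbb E\|\beta_1\|_*^2\lesssim\mathbb EH_2^2$. Hence $n^3\,\mathbb EH_2^2\gtrsim nv_n-C\varepsilon^4$. Since $\varepsilon^4/n=o(v_n)$, the claim follows.

**Case $d\ge5$.** Fix a small $\delta>0$. Let $\zeta\ge0$ be a smooth radial cutoff equal to $1$ on $B_{1/2}$ and supported in $B_1$. Put $b(v)=v\,\zeta(v/\delta\varepsilon)$. Let $\bar y_a$ be the mean of the cell of $X_a$, and write $v=X_a-X_{a'}$ for nearby lifts. By (5),
$$J:=\sum_{a\ne a'}b(v)\cdot\nabla_aW=\frac2n\sum_{a<a'}\zeta(v/\delta\varepsilon)\big[|v|^2-v\cdot(\bar y_a-\bar y_{a'})\big].$$
The terms $|v|^2$ contribute $\lesssim\delta^{d+2}\varepsilon^2$ in expectation.

The two cells are separated by a hyperplane normal to $v$, so $v\cdot(\bar y_a-\bar y_{a'})\ge0$. Suppose half the mass of the cell of $X_a$ lies within $K\varepsilon$ of $X_a$. A slab of width $t$ in that ball has mass $\lesssim t(K\varepsilon)^{d-1}$. It follows that
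$$v\cdot(\bar y_a-\bar y_{a'})\gtrsim|v|\,\varepsilon K^{1-d}.$$

Take $K=\delta^{-1/(2d)}$. By (4) with $p=2d(d+1)$, the expected number of cells violating this condition is $\lesssim n\delta^{d+1}$. The expected number of points with a neighbor at distance between $\delta\varepsilon/4$ and $\delta\varepsilon/2$ is $\gtrsim n\delta^d$. For small $\delta$, therefore,
$$\mathbb EJ\le\big(C\delta^{d+2}-c\,\delta^{d+3/2}\big)\varepsilon^2\le-c_\delta\varepsilon^2,\qquad c_\delta>0.$$

Integration by parts gives $\mathbb EJ=-\operatorname{Cov}(W,U)$, where
$$U=\sum_{a\ne a'}\rho(X_a)^{-1}\operatorname{div}_a\big(\rho(X_a)\,b(X_a-X_{a'})\big).$$
This is a centered U-statistic of order two, with $\operatorname{Var}U^{(2)}\lesssim n^2\varepsilon^d=n$. Since $b$ is odd, $\|b*\rho\|_{C^1}\lesssim\varepsilon^{d+2}$, and so $\operatorname{Var}U^{(1)}\lesssim n\varepsilon^4$. Also, (3), (6) and (7) give $\operatorname{Var}W\lesssim\varepsilon^4/n$. Consequently
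$$c_\delta\varepsilon^2\lesssim\big(n\operatorname{Var}W^{(2)}\big)^{1/2}+\varepsilon^4 ,$$
which yields $\operatorname{Var}W^{(2)}\gtrsim\varepsilon^4/n\asymp v_n$. ∎
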